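\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,amsmath,amsthm,bbm,mathtools,fullpage,hyperref}

\def\reals{\mathbb{R}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\trans}{\intercal}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\vec{W}}
\newcommand{\U}{\vec{U}}
\newcommand{\x}{\vec{x}}
\newcommand{\ones}{\mathbbm{1}}
\newcommand{\sig}{\boldsymbol\sigma}
\newcommand{\pmax}{\pi_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}

\title{The largest safe learning rate of a multi-class logistic regression network}
\author{Claude}
\date{Autonomous unpublished manuscript}
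\subjclass[2020]{68T05, 90C25, 37N40}

\begin{document}
\begin{abstract}
  We ask how large a fixed learning rate may be if gradient descent,
  with no regularizer, is to train a multi-class logistic regression
  network from every initial weight matrix and on every training set
  with $C$ equally frequent classes. The classical guarantee does not
  grow with $C$, although the Hessian at the minimum permits a rate of
  order $C$. We show that the answer depends on the size of the features
  relative to the bias input. Let the bias input be $1$ and let the
  features have norm at most $R$. For $R\le1$ the largest safe rate is
  $C/(1+R^2)$, up to a factor of two. For $R>1$ it is
  $C^{\Theta(1/R^2)}$ as $C\to\infty$, and the exponent falls from $1$
  to at most $1/3$ as soon as $R$ exceeds $1$. Without a bias input it
  is $O(\log C)$. No assumption is made on the dimension, on
  separability, or on the existence of a minimum. For $R\le1$ we also
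  prove that, from zero weights, a number of epochs logarithmic in $C$
  suffices to compete with all weights of bounded row norm.
\end{abstract}
\maketitle

\section{Notation and definitions}
We work with the network studied by Rychlik \cite{rychlik}. A
$C\times D$ weight matrix $\W$, with rows $\vec w_k$ and $C\ge2$, sends
an input $\x\in\reals^D$ to the activations $\vec a=\W\x$. The output is
the soft-max $\vec y=\sig(\vec a)$, that is,
\[ y_k=e^{a_k-h},\qquad h=\log\sum_{j=1}^Ce^{a_j}. \]
A training set consists of inputs $\x^{(n)}$ and targets
$\vec t^{(n)}$, $n=1,\ldots,N$. The targets are probability vectors, for
instance one-hot vectors. We write $\E$ for the average over $n$ and
usually omit the superscript. The loss, which is that of \cite{rychlik}
divided by $N$, is
\[ L(\W)=-\E\sum_{k=1}^Ct_k\log y_k=\E\left[h-\ip{\vec t}{\vec a}\right],
  \qquad L_*=\inf L. \]
Gradient descent with learning rate $\eta>0$ is the iteration
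\[ \W_{s+1}=\boldsymbol\Phi(\W_s)=\W_s-\eta\,\nabla L(\W_s), \]
where $s$ counts epochs. Unmarked norms are Euclidean or Frobenius.

The \emph{frequency} of class $k$ is $\pi_k=\E\,t_k$, and
$\pmax=\max_k\pi_k$. The training set is \emph{balanced} if $\pi_k=1/C$
for all $k$. Our main interest is in inputs made of the customary
\emph{bias input} $1$ and a feature vector:
\begin{equation}\label{eqn:bias}
  \x^{(n)}=(1,\vec z^{(n)}),\qquad \|\vec z^{(n)}\|\le R,\qquad M:=1+R^2.
\end{equation}

\begin{definition}[Safe learning rate]
  The rate $\eta$ is \emph{safe} for a training set if, for every
  $\W_0$, we have $L(\W_s)\to L_*$, and $\W_s$ converges to a global
  minimum whenever one exists. We denote by $\eta_*(C,R)$ the supremum
  of those $\eta_0$ for which every $\eta\le\eta_0$ is safe for every
  balanced training set of the form \eqref{eqn:bias}, with any $N$ and $D$.
\end{definition}

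The Hessian of $L$ is at most $M/2$ everywhere \cite{bohning}, so that
$\eta_*\ge4/M$. This bound on the Hessian cannot be improved for any
$C$. At a minimum, however, the Hessian is at most $M/C$
(Section~\ref{section:gradient}). Thus a rate chosen from the spectrum at
the minimum, as in \cite{rychlik}, may be about $C$ times larger than the
rates known to converge globally. Our main result says how much of this
factor can be used.

\begin{theorem}[The largest safe learning rate]\label{theorem:main}
  \leavevmode
  \begin{enumerate}
  \item If $R\le1$, then for all $C$
    \[ \frac{C}{1+R^2}\le\eta_*(C,R)\le\frac{2C}{1+R^2}. \]
  \item If $R>1$, there are constants $A_R$ and $C_R$ such that for all
    $C\ge C_R$
    \[ C^{1/(5000R^2)}\le\eta_*(C,R)\le
      A_R\,C^{1/(\lceil R^2\rceil+1)}\log C. \]
  \end{enumerate}
\end{theorem}

Part (1) is proved in Section~\ref{section:nonnegative}, and the two
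bounds of part (2) in Sections~\ref{section:general} and
\ref{section:cycles}. Part (2) determines the exponent up to an absolute
constant factor, which we have not tried to optimize. We do not know the
exact exponent. The growth like a power of $C$ is due to the bias input,
as the following example shows.

\begin{example}
  Let $D=1$, with two inputs $\pm R$, both with target $\ones/C$, and
  with no bias input. For $\W=(u/R)(\vec e_1-\vec e_2)$ the equation
  $\boldsymbol\Phi(\W)=-\W$ reads
  \[ 2u=\eta R^2\,\frac{\sinh u}{C-2+2\cosh u}. \]
  The fraction is bounded, and it is at least $1/4$ at $u=\log C$. Hence
  there is a solution $u\ge\log C$ whenever $\eta\ge8R^{-2}\log C$. Since
  $\boldsymbol\Phi$ is odd, this gives an orbit of period two.
\end{example}

\subsection{Related reading}
Rychlik \cite{rychlik} bounded the asymptotic rate of convergence for two
classes, and Nwaigwe and Rychlik \cite{nwaigwe} did so for all $C$. These
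bounds concern the Hessian at the minimum. On separable data large rates
are known to work: see Wu, Bartlett, Telgarsky and Yu \cite{wu} for two
classes, and Musat and Boumal \cite{musat} for many. On non-separable
data with two classes, Meng, Orvieto, Cao and De Sa \cite{meng1} found
stable cycles below the threshold of local stability. Meng, Goujaud,
Orvieto and De Sa \cite{meng2} asked which conditions on the data exclude
such cycles. They gave conditions in dimension one and treated the
uniform distribution on a sphere. Benhaim, Bach and Kunstner
\cite{benhaim} use a rate set by the Hessian at the minimum in a
many-class model whose loss decouples over the inputs. We know of no
earlier safe rate that grows with $C$ for general inputs and labels.

Several of our tools are classical. Section~\ref{section:nonnegative}
combines the majorization used in iterative scaling \cite{darroch} with
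the diagonal bound of Lee and Seung \cite{lee}. The last step of
Section~\ref{section:general} adapts Novikoff's perceptron argument
\cite{novikoff}, and the appendix uses an argument of John--Nirenberg
type \cite{john}. The comparison of large-rate gradient descent with a
hard-max iteration, used in Section~\ref{section:cycles}, also underlies
\cite{musat}.

\section{On the meaning of the bias input}
This section is informal, and the proofs do not depend on it.

Call $m_k=\E\,y_k$ the \emph{mass} of class $k$. A step of gradient
descent can be unstable only if some class has mass of order $1/\eta$ or
more, far above its share $1/C$. A class which takes probability at the
input $\x$ is pushed in the direction $-\x$. Every such push lowers its
bias weight, so the class soon drops out, and it needs of order $C$
epochs to recover. A lasting oscillation therefore requires a steady
supply of new classes with large mass.

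A push at $\x$ raises the activation at $\x'$ exactly when
$\ip{\x}{\x'}<0$. For $R\le1$ this never happens. For $R>1$ there are up
to $\lceil R^2\rceil$ inputs with pairwise negative inner products. A
class can be handed from one of them to the next, and each stage
multiplies its mass by about $\eta$. Section~\ref{section:cycles} builds
a cycle from such a relay. Section~\ref{section:general} shows that no
training set can achieve more than the equivalent of $O(R^2)$ stages.

\section{The gradient, the Hessian and a trapping region}
\label{section:gradient}
Let $\|\x^{(n)}\|^2\le M$ for all $n$. We use the formulas for the first
two derivatives from \cite{rychlik}. Row $k$ of $\nabla L$ is
$\vec g_k=\E[(y_k-t_k)\x]$. With $m_k=\E\,y_k$, and since
$\|\vec y-\vec t\|^2\le2$, we have
\begin{equation}\label{eqn:gradient}
  \|\vec g_k\|\le\sqrt M\,(m_k+\pi_k),\qquad \|\nabla L\|^2\le2M.
\end{equation}
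The second derivative satisfies
\begin{equation}\label{eqn:hessian}
  0\le D^2L(\W)(\U,\U)
  =\E\left[(\U\x)^\trans(\diag(\vec y)-\vec y\vec y^\trans)\U\x\right]
  \le M\,\|\U\|^2\max_km_k.
\end{equation}
Under \eqref{eqn:bias} the first coordinate of $\vec g_k$ is
$m_k-\pi_k$. In particular, the Hessian at a minimum is at most $M\pmax$.

Expanding $\|\W_{s+1}-\U\|^2$ and using convexity, we get for all $\U$
and $S$
\begin{equation}\label{eqn:regret}
  \|\W_S-\U\|^2+2\eta\sum_{s<S}\bigl(L(\W_s)-L(\U)\bigr)
  \le\|\W_0-\U\|^2+\eta^2\sum_{s<S}\|\nabla L(\W_s)\|^2.
\end{equation}

\begin{lemma}\label{lemma:descent}
  Suppose that $L(\W_{s+1})\le L(\W_s)-c\|\nabla L(\W_s)\|^2$ for some
  $c>0$ and all large $s$. Then $L(\W_s)\to L_*$, and $\W_s$ converges
  to a global minimum if one exists.
\end{lemma}
\begin{proof}
  Since $L\ge0$, the squared norms of the gradients are summable and
  $L(\W_s)$ has a limit. By \eqref{eqn:regret} the limit is at most
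  $L(\U)$ for every $\U$. If a minimum exists, \eqref{eqn:regret} shows
  that the orbit is bounded, and any limit point $\U$ is a minimum.
  Applying \eqref{eqn:regret} from a late epoch at which $\W_s$ is close
  to $\U$ gives $\W_s\to\U$.
\end{proof}

\begin{lemma}[Trapping region]\label{lemma:trap}
  Assume \eqref{eqn:bias}. The set of $\W$ with
  $\eta M(\pmax+\|\nabla L(\W)\|)\le1/4$ is mapped into itself by
  $\boldsymbol\Phi$, and on this set
  \begin{equation}\label{eqn:descent}
    L(\boldsymbol\Phi(\W))\le L(\W)-\frac\eta2\|\nabla L(\W)\|^2.
  \end{equation}
\end{lemma}
\begin{proof}
  At $\W$ we have $m_k\le\pmax+\|\nabla L(\W)\|\le1/(4\eta M)$. On the
  segment from $\W$ to $\boldsymbol\Phi(\W)$ each activation changes by
  at most $1/4$, so each output grows by a factor of at most $e^{1/2}$.
  By \eqref{eqn:hessian} the Hessian is at most $1/\eta$ on the segment,
  which gives \eqref{eqn:descent}. If $\bar{\vec H}$ is its average
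  over the segment, then
  $\nabla L(\boldsymbol\Phi(\W))=(\vec I-\eta\bar{\vec H})\nabla L(\W)$.
  So the norm of the gradient does not increase.
\end{proof}

\begin{remark}
  For balanced data $\|\nabla L(0)\|^2\le4M/C$, so the particular
  initial matrix $\W_0=0$ lies in the trapping region whenever
  $\eta\le\sqrt C/(12M^{3/2})$. The difficulty in
  Theorem~\ref{theorem:main}(2) is to decide whether \textbf{every} orbit
  gets there.
\end{remark}

\section{The case of non-negative inner products}
\label{section:nonnegative}
In this section we replace \eqref{eqn:bias} by the assumption
\begin{equation}\label{eqn:nonnegative}
  0\le\ip{\x^{(n)}}{\x^{(n')}}\le M\qquad\text{for all }n,n'.
\end{equation}
It follows from \eqref{eqn:bias} when $R\le1$. It also holds, for a
suitable $M$, when all features are non-negative, as pixel intensities are.

\begin{theorem}\label{theorem:nonnegative}
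  Assume \eqref{eqn:nonnegative} and let $\gamma=\eta M\pmax$.
  \begin{enumerate}
  \item If $\gamma\le1$, then $L(\W_s)$ is non-increasing and $\eta$ is
    safe.
  \item If $\gamma\le1/4$ and $\W_0=0$, then for every $\U$ with
    $\sqrt M\max_k\|\vec u_k\|\le B$ and every $S\ge1$
    \[ L(\W_S)-L(\U)\le\frac{\|\U\|^2}{2\eta S}
      +\left(8\gamma+\frac{4B+2}S\right)\log C. \]
  \end{enumerate}
\end{theorem}

The next lemma is a form of the diagonal bound of \cite{lee}.

\begin{lemma}\label{lemma:schur}
  Let $f^{(n)}\ge0$ and $\vec g\in\reals^D$. Put
  $\beta=\eta\ip{\x}{\E[f\x]}$ and $\Delta=-\eta\ip{\vec g}{\x}$. Then
  $\E[f\Delta^2/\beta]\le\eta\|\vec g\|^2$, where samples with $f\x=0$
  are omitted.
\end{lemma}
\begin{proof}
  On the remaining samples $\beta>0$. Let $\xi=\Delta/\beta$ and
  $I=\E[f\xi^2\beta]$. By \eqref{eqn:nonnegative} and
  $2\xi\xi'\le\xi^2+\xi'^2$ we have $\eta\|\E[f\xi\x]\|^2\le I$. Hence
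  $I=-\eta\ip{\vec g}{\E[f\xi\x]}\le\|\vec g\|\sqrt{\eta I}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:nonnegative}]
  One step changes $a_k$ by $\Delta_k=r_k-\beta_k$, where
  \[ r_k=\eta\ip{\x}{\E[t_k\x]}\in[0,\gamma],\qquad
    \beta_k=\eta\ip{\x}{\E[y_k\x]}\in[0,\eta M]. \]
  It changes $h$ by $\log\sum_ky_ke^{\Delta_k}$. From $\log u\le u-1$ we
  obtain
  \begin{equation}\label{eqn:majorization}
    L(\boldsymbol\Phi(\W))-L(\W)\le\sum_k
    \E\left[y_k(e^{\Delta_k}-1)-t_k\Delta_k\right].
  \end{equation}
  We estimate one summand and drop the index $k$. Let
  $\psi(u)=e^u-1-u$.

  (1) The summand equals $\E[y\,\psi(\Delta)]-\eta\|\vec g\|^2$. The
  function $(1-u)\psi(u)/u^2$ is continuous, with value $1/2$ at $0$. It
  is less than $1$ everywhere, because $(1-u)e^u<1$ for $u\ne0$. Let
  $\vartheta<1$ be its maximum on $[-\eta M,1]$. Since
  $\beta\le1-\Delta$, we have $\beta\psi(\Delta)\le\vartheta\Delta^2$.
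  By Lemma~\ref{lemma:schur} the summand is at most
  $-(1-\vartheta)\eta\|\vec g\|^2$. Now apply Lemma~\ref{lemma:descent}.

  (2) Split $y=\tilde y+\hat y$, where $\hat y=y$ on the samples with
  $\beta>1$ and $\hat y=0$ elsewhere. Put
  \[ \tilde{\vec g}=\E[(\tilde y-t)\x],\qquad \hat{\vec g}=\E[\hat y\x],
    \qquad \hat m=\E\,\hat y,\qquad
    \tilde\Delta=-\eta\ip{\tilde{\vec g}}{\x}. \]
  Then $\Delta\le\tilde\Delta\le\gamma$ and
  \begin{equation}\label{eqn:cost}
    \E[t(\tilde\Delta-\Delta)]=\eta\,\E[t\ip{\hat{\vec g}}{\x}]
    =\E[\hat y\,r]\le\gamma\hat m.
  \end{equation}
  Where $\hat y>0$ we have $\Delta<\gamma-1$. So the summand is at most
  \[ \E[\tilde y\,\psi(\tilde\Delta)]-\eta\|\tilde{\vec g}\|^2
    +(\gamma+e^{\gamma-1}-1)\hat m. \]
  The last coefficient is at most $-1/4$. Where $\tilde y>0$ we have
  $\eta\ip{\x}{\E[\tilde y\x]}\le1$, so Lemma~\ref{lemma:schur} gives
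  $\E[\tilde y\tilde\Delta^2]\le\eta\|\tilde{\vec g}\|^2$. Also
  $\psi(u)\le3u^2/4$ for $u\le1$. Thus the summand is at most
  $-(\eta\|\tilde{\vec g}\|^2+\hat m)/4$. As $L(0)=\log C$, we conclude
  that
  \begin{equation}\label{eqn:budget}
    \sum_s\sum_k\left(\eta\|\tilde{\vec g}_k(s)\|^2+\hat m_k(s)\right)
    \le4\log C.
  \end{equation}

  Define moving comparison matrices by $\U_0=\U$ and
  $\vec u_k(s+1)=\vec u_k(s)-\eta\hat{\vec g}_k(s)$. These moves do not
  increase any activation, and hence do not increase $h$. By
  \eqref{eqn:cost} and \eqref{eqn:budget},
  $L(\U_s)\le L(\U)+4\gamma\log C$. The rows of $\vec V_s=\W_s-\U_s$
  move by $-\eta\tilde{\vec g}_k(s)$, so all entries of $\vec V_s\x$ are
  at most $B+\gamma s$. For $s<S$, convexity gives
  \begin{align*}
    L(\W_s)-L(\U_s)&\le\ip{\nabla L(\W_s)}{\vec V_s}\\
    &\le\frac{\|\vec V_s\|^2-\|\vec V_{s+1}\|^2}{2\eta}
    +\sum_k\left(\frac\eta2\|\tilde{\vec g}_k(s)\|^2
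      +(B+\gamma S)\hat m_k(s)\right).
  \end{align*}
  Average over $s<S$, and use \eqref{eqn:budget} and
  $L(\W_S)\le L(\W_s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}(1)]
  The lower bound is Theorem~\ref{theorem:nonnegative}(1). For the upper
  bound take one input with $\|\x\|^2=M$ and target $\ones/C$. On the
  hyperplane $\ones^\perp$ the activations follow the map
  $\vec a\mapsto\vec a-\eta M(\sig(\vec a)-\ones/C)$, and the loss tends
  to $L_*$ only if $\vec a\to0$. The derivative at $0$ is
  $(1-\eta M/C)\vec I$. If $\eta>2C/M$, an orbit can therefore converge
  to $0$ only by hitting it. Every iterate of the map is real-analytic
  and non-constant, so this happens only for a set of initial points of
  measure zero.
\end{proof}

\begin{corollary}[On the number of epochs]
  Let a balanced training set satisfy \eqref{eqn:nonnegative}, and let
  $\W_0=0$ and $0<\varepsilon\le1$. With
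  $\eta=\varepsilon C/(16M\log C)$ we have
  $L(\W_S)\le L(\U)+\varepsilon$ whenever
  \[ \sqrt M\max_k\|\vec u_k\|\le B\qquad\text{and}\qquad
    S\ge20(1+B^2)\,\varepsilon^{-2}\log C. \]
  With any classical rate $\eta\le4/M$ we have instead
  $L(\W_S)\ge\log C-16S/C$.
\end{corollary}
\begin{proof}
  For the first claim put $\gamma=\varepsilon/(16\log C)$ and
  $\|\U\|^2\le CB^2/M$ in Theorem~\ref{theorem:nonnegative}(2). If
  $\eta\le4/M$, the Hessian is at most $2/\eta$, so the norm of the
  gradient does not increase. By convexity each step then lowers the
  loss by at most $\eta\|\nabla L(0)\|^2\le16/C$.
\end{proof}

\begin{remark}
  Any features of norm at most $R$ satisfy \eqref{eqn:nonnegative}, with
  $M=2R^2$, once the bias input $1$ is replaced by $R$. This leaves the
  family of classifiers unchanged and makes the rate $C/(2R^2)$ safe for
  all balanced data.
\end{remark}

\section{A bound on the safe learning rate for arbitrary $R$}
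\label{section:general}
We return to \eqref{eqn:bias}. The loss may now increase along an orbit.

\begin{theorem}\label{theorem:general}
  Assume \eqref{eqn:bias} and let $\Lambda=\max\{1000,M,\eta M\}$. If
  \[ \pmax\le\Lambda^{-2500M}, \]
  then $\eta$ is safe. More precisely, if $L(\U)\le L_*+1$, then
  \eqref{eqn:descent} holds at $\W_s$ for all
  \[ s\ge\frac1{\pmax}+\frac{\|\W_0-\U\|^2}{2\eta}. \]
\end{theorem}

For $R>1$ we have $2500M<5000R^2$, so this implies the lower bound in
Theorem~\ref{theorem:main}(2).

If $\eta M\le1$, then \eqref{eqn:descent} holds everywhere by
\eqref{eqn:hessian}. We therefore assume $\eta M\ge1$, and put
\[ J=\lceil3500M\log\Lambda\rceil,\qquad \tau=2^J,\qquad
  \delta=\Lambda^{-4},\qquad f_s=L(\W_s)-L_*. \]
Since $\tau\le2\Lambda^{2427M}$, the hypothesis gives
\begin{equation}\label{eqn:short}
  \eta M\pmax\tau\le1/3,\qquad \pmax\le\delta.
\end{equation}

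\begin{proposition}\label{proposition:window}
  If $f_0+\frac1\tau\sum_{s<\tau}f_s\le10\eta M$, then
  $\max_km_k(s)<\delta$ for some $s<\tau$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{theorem:general}]
  Let $S=\tau+\lceil\|\W_0-\U\|^2/(2\eta)\rceil$. By
  \eqref{eqn:gradient} and \eqref{eqn:regret},
  \[ \sum_{s<S+\tau}f_s\le(S+\tau)(1+\eta M)+S\le5S\eta M. \]
  Averaging over starting epochs, we see that the hypothesis of
  Proposition~\ref{proposition:window} holds for the orbit started at
  some epoch before $S$. So all masses are below $\delta$ at some epoch
  $s\le2\tau+\|\W_0-\U\|^2/(2\eta)$, and $2\tau\le1/\pmax$. At that
  epoch
  \[ \|\nabla L\|^2\le M\sum_k(m_k+\pi_k)^2\le4M\delta\le4\Lambda^{-3}. \]
  Hence $\W_s$ is in the trapping region, and Lemmas~\ref{lemma:trap}
  and~\ref{lemma:descent} finish the proof.
\end{proof}

The rest of this section proves Proposition~\ref{proposition:window}.
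Suppose, for a contradiction, that at every epoch $0\le s<\tau$ some
class has mass at least $\delta$.

\subsection{Many classes are active}
Call $k$ \emph{active} if $m_k(s)\ge\delta$ for some $s<\tau$, and let
$p_k=\sum_{s<\tau}m_k(s)$. Inequality \eqref{eqn:regret} with $\U=\W_0$
gives
\[ \|\W_\tau-\W_0\|^2\le2\eta\tau f_0+2\eta^2M\tau\le22\eta^2M\tau. \]
The first column of $\W_\tau-\W_0$ has entries $\eta(\tau\pi_k-p_k)$.
Therefore
\[ \sum_kp_k^2\le44M\tau+2\tau^2\pmax\le\Lambda^2\tau. \]
The sum of $p_k$ over the active classes is at least $\delta\tau$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eqn:active}
  \#\{\text{active classes}\}\ge\Lambda^{-10}\tau.
\end{equation}

\subsection{Recurrence of the normalizing term}
We show that for most samples and epochs, the quantity $h$ has taken
nearly its present value before, on most time scales. Let $\Ent$ denote
entropy and $\KL$ relative entropy.

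\begin{lemma}\label{lemma:targets}
  The targets can be replaced by other probability vectors, without
  changing $L$ or the frequencies, so that
  $\E\,\KL(\vec t\,\|\,\sig(\W\x))\le L(\W)-L_*$ for all $\W$.
\end{lemma}
\begin{proof}
  Let $\U_\varepsilon$ minimize $L(\U)+\varepsilon\|\U\|^2/2$. Then
  $\varepsilon\|\U_\varepsilon\|^2\le2\log C$, so
  $\nabla L(\U_\varepsilon)=-\varepsilon\U_\varepsilon\to0$ as
  $\varepsilon\to0$. Moreover
  \[ \E\,\Ent(\sig(\U_\varepsilon\x))
    =L(\U_\varepsilon)-\ip{\nabla L(\U_\varepsilon)}{\U_\varepsilon}\ge L_*. \]
  A limit point $\vec t'$ of the outputs $\sig(\U_\varepsilon\x)$
  therefore satisfies $\E[\vec t'\x^\trans]=\E[\vec t\x^\trans]$ and
  $\E\,\Ent(\vec t')\ge L_*$. The first identity shows that $\vec t'$
  defines the same loss and frequencies as $\vec t$. Finally,
  $L(\W)=\E\,\KL(\vec t'\,\|\,\sig(\W\x))+\E\,\Ent(\vec t')$.
\end{proof}

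We make this replacement. For each sample put
\[ \varphi(s)=h(s)-\ip{\vec t}{\vec a(0)}-\Ent(\vec t)
  =\KL(\vec t\,\|\,\vec y(s))+\ip{\vec t}{\vec a(s)-\vec a(0)}. \]
By \eqref{eqn:gradient} and \eqref{eqn:short}, for $s<\tau$,
\[ \E\,|\ip{\vec t}{\vec a(s)-\vec a(0)}|
  \le\pmax\sqrt M\sum_k\|\vec w_k(s)-\vec w_k(0)\|
  \le2\eta M\pmax\tau\le1. \]
Call $\lfloor\varphi^{(n)}(s)\rfloor$ the \emph{level} of the pair
$(n,s)$. Its absolute value, averaged over $n$ and $s<\tau$, is at most
$10\eta M+2\le12\Lambda$. Let $E_{n,\ell}$ be the set of epochs
$0\le s<\tau$ at which sample $n$ has level $\ell$. Then
\begin{equation}\label{eqn:level}
  |h^{(n)}(s)-h^{(n)}(s')|<1\qquad\text{for }s,s'\in E_{n,\ell}.
\end{equation}

A \emph{block} is an interval of integers $I=[b2^j,(b+1)2^j)$ with
$b\in\mathbb Z$ and $0\le j<J$. Let $I^-=I-2|I|$ be the block two places
to its left. We call $I$ \emph{lonely} for a set $E$ if $I$ meets $E$ and
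$I^-$ does not. A pair $(n,s)$ of level $\ell$ is \emph{exceptional} if
$|\ell|>\Lambda^{19}$, or if $s$ lies in more than $1500\log\Lambda$
blocks that are lonely for $E_{n,\ell}$. By Markov's inequality and
Lemma~\ref{lemma:blocks} in the appendix, the fraction of exceptional
pairs is at most
\begin{equation}\label{eqn:exceptional}
  12\Lambda^{-18}+3\Lambda^{19}\cdot2\Lambda^{-40}\le\Lambda^{-17}.
\end{equation}

\subsection{The choice of one class}
For each class $k$ and each $0\le j<J$ define
\begin{align*}
  e_k&=\frac1N\sum_{(n,s)\text{ exceptional}}y_k^{(n)}(s),\\
  q_{k,j}&=\frac1N\sum_n\ \sum_{|\ell|\le\Lambda^{19}}\
  \sum_{\substack{|I|=2^j\\ I\cap E_{n,\ell}\ne\emptyset}}
  y_k^{(n)}\bigl(\min(I\cap E_{n,\ell})\bigr).
\end{align*}
The outputs sum to $1$ over $k$. With \eqref{eqn:exceptional} this gives
\[ \sum_kp_k=\tau,\qquad \sum_ke_k\le\Lambda^{-17}\tau,\qquad
  \sum_k\sum_j2^jq_{k,j}\le3J\Lambda^{19}\tau. \]
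Hence all but at most $5\Lambda^{-11}\tau$ classes satisfy
\begin{equation}\label{eqn:typical}
  p_k\le\Lambda^{11},\qquad e_k\le\Lambda^{-6},\qquad
  \sum_j2^jq_{k,j}\le J\Lambda^{30}.
\end{equation}
By \eqref{eqn:active}, some active class satisfies \eqref{eqn:typical}.
We fix such a class $k$, and let $s_*$ be the first epoch with
$m_k(s_*)\ge\delta$.

Define a measure $\nu$ on the pairs $(n,s)$ with $0\le s\le s_*$ as
follows. The pair $(n,s)$ has weight $y_k^{(n)}(s)/N$, except that the
weights at $s=s_*$ are multiplied by $\delta/m_k(s_*)$. Thus each epoch
has measure at most $\delta$, and the last has measure exactly $\delta$.
For integers $u\le s_*+1$ let
\[ \vec v(u)=\int_{\{s<u\}}\x^{(n)}\,d\nu(n,s), \]
so that $\vec v(u)=0$ for $u\le0$.

\begin{lemma}\label{lemma:obtuse}
  Let $s'<s\le s_*$ both belong to $E_{n,\ell}$, and suppose that
  $y_k^{(n)}(s)\ge e^3y_k^{(n)}(s')$. Then
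  $\ip{\x^{(n)}}{\vec v(s+1)-\vec v(s')}\le0$.
\end{lemma}
\begin{proof}
  Since $a_k=\log y_k+h$, \eqref{eqn:level} gives
  $a_k(s)-a_k(s')\ge2$ at sample $n$. On the other hand,
  \[ a_k(s)-a_k(s')=-\eta\ip{\x^{(n)}}{\vec v(s)-\vec v(s')}
    +\eta(s-s')\ip{\x^{(n)}}{\E[t_k\x]}. \]
  The last term is at most $1$ by \eqref{eqn:short}. So
  $\eta\ip{\x^{(n)}}{\vec v(s)-\vec v(s')}\le-1$, while
  $\eta\ip{\x^{(n)}}{\vec v(s+1)-\vec v(s)}\le\eta M\delta\le1$.
\end{proof}

\subsection{A perceptron inequality across time scales}
For $-2\le j<J$ let
\[ s_j=s_*+1-2^{j+2},\qquad P_j=\nu\{s\ge s_j\}. \]
Then $\delta=P_{-2}\le P_{-1}\le\cdots\le P_{J-1}\le\Lambda^{11}$. In all
sums below, $j$ ranges over $0\le j<J$. Put
\[ \vec b(s)=\sum_{j:\,s_j<s}\frac{\vec v(s)-\vec v(s_j)}{P_j},\qquad
  \omega(s)=\sum_{j:\,s_j\le s}\frac1{P_j}. \]
These definitions give
\[ \vec b(0)=0,\qquad
  \vec b(s+1)-\vec b(s)=\omega(s)\bigl(\vec v(s+1)-\vec v(s)\bigr),\qquad
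  \int\omega\,d\nu=J,\qquad \omega\le J/\delta. \]
Because of the bias input, the first coordinate of $\vec b(s_*+1)$ is
exactly $J$. Summing the inequality
$\|\vec b(s+1)\|^2-\|\vec b(s)\|^2\le2\ip{\vec b(s+1)}{\vec b(s+1)-\vec b(s)}$
over $s$, we get
\begin{equation}\label{eqn:perceptron}
  J^2\le2\int\omega(s)\sum_{j:\,s_j\le s}F_j(n,s)\,d\nu,\qquad
  F_j(n,s)=\frac{\ip{\x^{(n)}}{\vec v(s+1)-\vec v(s_j)}}{P_j}.
\end{equation}
Every term satisfies $F_j\le M$. We assign each triple $(n,s,j)$ with
$s_j\le s$ to the first of the following five cases that applies, and
bound the contribution of each case to the integral. Write $d=s_*+1-s$,
and let $\ell$ be the level of $(n,s)$ and $I$ the block of length $2^j$
containing $s$.

\smallskip\noindent\textbf{Case 1: the pair $(n,s)$ is exceptional.}
Such pairs have measure at most $e_k$. The contribution is at most
$(J/\delta)MJe_k\le J^2/\Lambda$.

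\smallskip\noindent\textbf{Case 2: $d>2^j\Lambda^{-36}$.}
Here $d/4\le2^j<d\Lambda^{36}$, which allows at most $53\log\Lambda$
values of $j$ for each $s$. The contribution is at most
$53MJ\log\Lambda$.

\smallskip\noindent\textbf{Case 3: the block $I$ is lonely for $E_{n,\ell}$.}
The pair is not exceptional, so at most $1500\log\Lambda$ values of $j$
occur. The contribution is at most $1500MJ\log\Lambda$.

\smallskip
In the remaining cases $s'=\min(I^-\cap E_{n,\ell})$ exists. We have
$2^j<s-s'<3\cdot2^j$ and $1\le d\le2^j$, so that $s_j\le s'\le s_{j-2}$.

\smallskip\noindent\textbf{Case 4: $y_k^{(n)}(s)<e^3y_k^{(n)}(s')$.}
For fixed $s$ and $j$, the pairs in this case have measure at most
$e^3q_{k,j}$. For fixed $j$, at most $2^j\Lambda^{-36}$ epochs $s$ occur.
By \eqref{eqn:typical} the contribution is at most
\[ (J/\delta)\,Me^3\Lambda^{-36}\sum_j2^jq_{k,j}\le21J^2/\Lambda. \]

\smallskip\noindent\textbf{Case 5: all other triples.}
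By Lemma~\ref{lemma:obtuse},
\[ F_j(n,s)\le\frac{\ip{\x^{(n)}}{\vec v(s')-\vec v(s_j)}}{P_j}
  \le M\,\frac{P_j-P_{j-2}}{P_j}\le M\log\frac{P_j}{P_{j-2}}. \]
These bounds are non-negative, and their sum over all $j$ telescopes to at
most $2M\log(\Lambda^{11}/\delta)$. The contribution is at most
$30MJ\log\Lambda$.

\smallskip
Altogether, \eqref{eqn:perceptron} yields
$J^2\le3200MJ\log\Lambda+44J^2/\Lambda$. As $\Lambda\ge1000$, it follows
that $J\le3400M\log\Lambda$, contrary to the definition of $J$. This
proves Proposition~\ref{proposition:window}.\qed

\section{Attracting cycles for $R>1$}
\label{section:cycles}
Let $Z$ be the space of matrices $\W$ with $\ones^\trans\W=0$ whose rows
lie in the span of the inputs. The gradient always lies in $Z$. The
component of $\W$ orthogonal to $Z$ is constant along orbits and has no
effect on the outputs. The Hessian is positive definite on $Z$
\cite{rychlik}: the form \eqref{eqn:hessian} vanishes only if every
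$\U\x^{(n)}$ is a multiple of $\ones$.

The following theorem gives the upper bound in
Theorem~\ref{theorem:main}(2).

\begin{theorem}\label{theorem:cycles}
  Let $R>1$ and $p=\lceil R^2\rceil$. There are $A_R$ and $C_R$ with the
  following property. For every $C\ge C_R$ and every
  $\eta\ge A_RC^{1/(p+1)}\log C$ there is a balanced training set of the
  form \eqref{eqn:bias}, with one-hot targets, such that $L$ has a global
  minimum and $\boldsymbol\Phi|Z$ has a non-constant attracting periodic
  orbit. In particular, $L(\W_s)\not\to L_*$ for a non-empty open set of
  initial matrices.
\end{theorem}

When $\eta<2C/M$ the minimum is attracting as well, by
Section~\ref{section:gradient}. The dimension $D$ in our construction is
proportional to $C$. Throughout this section, constants depend only on
$R$, the number $C$ is large, and $o(1)$ refers to $C\to\infty$.

\subsection{The inputs}
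We have $p\ge2$ and $p-1<R^2$. For $1\le i\le p$ let
$\mu_i=4^i/\sum_{l=1}^p4^l$. Let $\vec z_1,\ldots,\vec z_p$ be the
vertices of a regular simplex in $\reals^{p-1}$ centered at $0$, with
$\|\vec z_i\|^2=R_0^2\in(p-1,R^2)$. The vectors
$\boldsymbol\xi_i=(1,\vec z_i)$ satisfy
\[ \|\boldsymbol\xi_i\|^2=\kappa:=1+R_0^2,\qquad
  \ip{\boldsymbol\xi_i}{\boldsymbol\xi_l}=1-\frac{R_0^2}{p-1}=:-\rho\kappa
  \quad(i\ne l). \]
We take $R_0^2$ so close to $p-1$ that $0<\rho\le\mu_1/2$.

Index the classes by $\mathbb Z_C$. There are $pC$ distinct inputs
\[ \x^{(i,r)}=(\boldsymbol\xi_i,\varepsilon\,\vec e_{i,r}),\qquad
  1\le i\le p,\quad r\in\mathbb Z_C, \]
where the $\vec e_{i,r}$ form the standard basis of $\reals^{pC}$ and
$0<\varepsilon^2\le\min\{R^2-R_0^2,\,1/(2\eta C)\}$. They are linearly
independent and satisfy \eqref{eqn:bias}. The input $(i,r)$ makes up a
fraction $\mu_i/C$ of the training set. The targets will be chosen last.

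\subsection{A schedule of winners}
Let $q=\lfloor C^{1/(p+1)}\rfloor$. At epoch $s$, class $k$ has
\emph{phase} $s-k\in\mathbb Z_C$. Let $I_1,\ldots,I_p$ be consecutive
intervals of phases, in increasing order, with $|I_i|=q^{p-i}$ and
$I_p=\{0\}$. They are disjoint from the phases $1,\ldots,p$. Put
$c_p=\mu_1/2$ and $c_i=c_p(\rho/8)^i$ for $i<p$, and let
\[ \ell_i=2q^{p-i+1},\qquad
  n_i=\left\lfloor\frac{c_iC}{\mu_iq^{p-i+1}}\right\rfloor. \]
Then $n_i\to\infty$ and $n_i\ell_i\le C$. The classes
$r,r+\ell_i,\ldots,r+(n_i-1)\ell_i$ are called \emph{reserved} at the
input $(i,r)$. Any two of them are at cyclic distance at least $\ell_i$.

The input $(i,r)$ is \emph{open} at a given epoch if one of its reserved
classes has phase in $I_i$. That class is then unique, and we call it the
\emph{winner}. Otherwise the input is \emph{closed}, and the winner is
the class of phase $i$.

Let $\lambda_i(\theta)$ be the total weight of the inputs $(i,r)$,
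$r\in\mathbb Z_C$, won by the class of phase $\theta$. Counting the
values of $r$, we find
\[ \lambda_i(\theta)=\begin{cases}
    \alpha_i/|I_i|,&\theta\in I_i,\\
    \mu_i-\alpha_i,&\theta=i,\\
    0,&\text{otherwise},\end{cases}
  \qquad\text{where}\quad
  \alpha_i=\frac{\mu_in_i|I_i|}C=\frac{c_i+o(1)}q. \]
Define $u_i:\mathbb Z_C\to\reals$ by $u_i(0)=0$ and
\begin{equation}\label{eqn:height}
  u_i(\theta+1)-u_i(\theta)=\frac{d_i}C-\lambda_i(\theta)
  +\rho\sum_{l\ne i}\lambda_l(\theta),\qquad
  d_i=\mu_i-\rho(1-\mu_i)\in[\mu_1/2,1].
\end{equation}
The increments sum to zero, so $u_i$ is well defined. They are positive
for $\theta\notin I_i\cup\{i\}$, and $\max u_i-\min u_i\le1$.

\begin{lemma}\label{lemma:margin}
  There are a constant $b>0$ and functions
  $\chi_i:\mathbb Z_C\to\reals$ such that, at every input $(i,r)$ and
  epoch $s$, the score
  \[ u_i(s-k)+\chi_i(k-r) \]
  of the winner $k$ exceeds that of every other class by at least $b/q$.
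\end{lemma}
\begin{proof}
  Fix $i$ and represent phases by integers in $(i-C,i]$. Let
  $\Gamma_i=[\min I_i,i-1]$, which contains $I_i$. Let $H_i$ be the
  maximum of $u_i$ on $\Gamma_i$, and $H_i-\Omega_i$ its minimum there.
  Since $u_i$ increases on $(i-C,\min I_i]$, we have $u_i(\theta)\le H_i$
  for all $\theta\ne i$. We claim that, for some constant $b\in(0,1]$,
  \begin{align}
    u_i(i)-u_i(i-1)&\ge2\Omega_i+2b/q,\label{eqn:jump}\\
    u_i(\theta)-u_i(\theta-\ell_i)&\ge b/q\qquad(\theta\in I_i).
    \label{eqn:lead}
  \end{align}

  For $i=1$, the left side of \eqref{eqn:jump} is at least
  $\rho\alpha_p$, whereas
  \[ \Omega_1\le\alpha_1+\cdots+\alpha_{p-1}+O(q^{p-1}/C)
    \le(\rho c_p/7+o(1))/q. \]
  For $i\ge2$ the left side is $\rho\mu_{i-1}+o(1)$, whereas
  \[ \Omega_i\le\rho(\mu_1+\cdots+\mu_{i-2})+o(1)\le\rho\mu_{i-1}/3+o(1). \]
  This proves \eqref{eqn:jump}.

  For \eqref{eqn:lead}, sum \eqref{eqn:height} over the phases
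  $\theta-\ell_i,\ldots,\theta-1$. These do not include the phase $i$,
  and for $i\ge2$ they include all of $I_{i-1}$. If $i=1$, the sum is at
  least $\ell_1d_1/C-\alpha_1\ge(\mu_1-c_1+o(1))/q$. If $1<i<p$, it is at
  least $\rho\alpha_{i-1}-\alpha_i=(7c_i+o(1))/q$. If $i=p$, no phase of
  $I_p$ is included, and the sum is at least $\rho\alpha_{p-1}$. This
  proves \eqref{eqn:lead}.

  Now set $\chi_i(k-r)=0$ if $k$ is reserved at $(i,r)$. Set it to
  $-\Omega_i-b/q$ if $k$ is not reserved but wins there at some epoch,
  and to $-2$ if $k$ never wins there. These alternatives depend only on
  $k-r$.

  At a closed input, \eqref{eqn:jump} shows that the winner scores at
  least $u_i(i)-\Omega_i-b/q\ge H_i+b/q$. All other classes score at most
  $H_i$.

  At an open input the winner has a phase $\theta\in I_i$ and scores
  $u_i(\theta)\ge H_i-\Omega_i$. A class that never wins scores at most
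  $u_i(\theta)-1$. An unreserved class that sometimes wins has phase $i$
  only when the input is closed, so it now scores at most
  $H_i-\Omega_i-b/q$. Finally, $\theta+\ell_i>i$, so any other reserved
  class has its phase in $(i-C,\theta-\ell_i]$. There $u_i$ is
  increasing, and \eqref{eqn:lead} applies.
\end{proof}

\subsection{From the schedule to an orbit}
Let $\vec X$ be the matrix whose columns are the $pC$ inputs. As they are
independent, $\vec A=\W\vec X$ can be any $C\times pC$ matrix. If
$\vec T$ is the matrix of targets and $\sig$ acts on columns, gradient
descent becomes
\begin{equation}\label{eqn:activation}
  \vec A\mapsto\vec A-\eta\,(\sig(\vec A)-\vec T)\,\vec G_\varepsilon,
  \qquad \vec G_\varepsilon=\diag(\mu_i/C)\,\vec X^\trans\vec X.
\end{equation}
Let $\vec G_0$ be the same matrix with $\varepsilon=0$, and let
$\|\cdot\|_\infty$ denote the largest absolute value of an entry. Right
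multiplication by $\vec G_\varepsilon$ has norm at most $M$ with respect
to $\|\cdot\|_\infty$. Define operators on $C\times pC$ matrices by
\[ (\Sigma\vec A)_{k,(i,r)}=A_{k-1,(i,r-1)},\qquad
  \Pi=\frac1C\sum_{s=0}^{C-1}\Sigma^s,\qquad
  \Psi=\frac1C\sum_{s=0}^{C-1}s\,\Sigma^s. \]
The shift $\Sigma$ commutes with $\sig$ and with right multiplication by
$\vec G_\varepsilon$ and $\vec G_0$. Also $(\Sigma-1)\Psi=1-\Pi$, and
$\Psi$ has norm at most $C$.

Let $\vec Y^0$ be the one-hot matrix of winners at epoch $0$, and put
\[ A^0_{k,(i,r)}=\eta\kappa\,\bigl(u_i(-k)+\chi_i(k-r)\bigr). \]
Equation \eqref{eqn:height} says precisely that
\begin{equation}\label{eqn:hard}
  (\Sigma-1)\vec A^0=-\eta\,(1-\Pi)\vec Y^0\vec G_0.
\end{equation}
On the cube $\|\vec A-\vec A^0\|_\infty\le1$, Lemma~\ref{lemma:margin}
gives
\[ \|\sig(\vec A)-\vec Y^0\|_\infty\le\zeta:=Ce^{2-\eta\kappa b/q}. \]
If $A_R$ is large enough, then $\eta CM\zeta\le1/2$ for all
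$\eta\ge A_Rq\log C$. Thus $\eta C(M\zeta+\varepsilon^2)\le1$, and the
continuous map
\[ \vec A\mapsto\vec A^0-\eta\,\Psi\bigl(\sig(\vec A)\vec G_\varepsilon
  -\vec Y^0\vec G_0\bigr) \]
sends the cube into itself. By Brouwer's theorem it has a fixed point
$\vec A$. Applying $\Sigma-1$ and using \eqref{eqn:hard}, we get
\[ \Sigma\vec A=\vec A-\eta\,(\sig(\vec A)-\vec T)\,\vec G_\varepsilon
  \qquad\text{with}\quad\vec T:=\Pi\,\sig(\vec A). \]

We take this $\vec T$ as the matrix of targets. Its columns are positive
probability vectors, so the loss attains its minimum, at
$\W\vec X=\log\vec T$. Since $\Sigma\vec T=\vec T$, the training set is
balanced, and the map \eqref{eqn:activation} commutes with $\Sigma$. Hence
the orbit of $\vec A$ is $\Sigma^s\vec A$, which returns after $C$ epochs.
Its outputs are not constant, because the winners change. After
subtraction of the column means, it corresponds to a periodic orbit of
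$\boldsymbol\Phi|Z$.

Along this orbit every output has an entry of at least $1-\zeta$, so
$\diag(\vec y)-\vec y\vec y^\trans$ has trace at most $2\zeta$. By the
formula in \eqref{eqn:hessian}, the Hessian $\vec H$ satisfies
$\eta\|\vec H\|\le2\eta M\zeta<1$. It is positive definite on $Z$.
Therefore $D\boldsymbol\Phi=\vec I-\eta\vec H$ is a strict contraction of
$Z$ at each point of the orbit, and the orbit is attracting.

By the implicit function theorem the attracting orbit persists under small
changes of $\vec T$. Choose a nearby $\Sigma$-invariant matrix of positive
probability vectors with rational entries. The weights $\mu_i/C$ are
rational too. We can therefore repeat each input with one-hot targets in
the required proportions, and this leaves the loss unchanged. This proves
Theorem~\ref{theorem:cycles} and completes the proof of
Theorem~\ref{theorem:main}.\qed

\appendix
\section{A counting property of dyadic blocks}
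We use the blocks of Section~\ref{section:general}, with $\tau=2^J$.

\begin{lemma}\label{lemma:blocks}
  Let $E\subseteq\{0,\ldots,\tau-1\}$, and let $b(s)$ be the number of
  blocks that contain $s$ and are lonely for $E$. Then for every $B\ge0$
  \[ \#\{0\le s<\tau:\ b(s)>B\}\le2\tau e^{-B/37}. \]
\end{lemma}
\begin{proof}
  We first show that, if $K$ is a block or the interval $[0,\tau)$, then
  \begin{equation}\label{eqn:packing}
    \sum_{I\subseteq K,\ I\text{ lonely}}|I|\le18|K|.
  \end{equation}
  To each lonely $I\subseteq K$ assign the first $\lceil|I|/2\rceil$
  integers of $I^-$. From any of these integers, the distance to the
  next element of $E$ on the right lies strictly between $|I|/2$ and
  $3|I|$. A given integer is therefore assigned to blocks of at most three
  lengths, and to at most one block of each length. All assigned integers
  lie in an interval of length $3|K|$. Hence $\sum|I|/2\le9|K|$, which is
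  \eqref{eqn:packing}.

  Applying \eqref{eqn:packing} $r$ times gives
  \[ \sum_{0\le s<\tau}\binom{b(s)}r
    =\sum_{\substack{I_1\supsetneq\cdots\supsetneq I_r\\ \text{all lonely}}}|I_r|
    \le18^r\tau. \]
  Multiplying by $36^{-r}$ and summing over $r\ge0$, we obtain
  $\sum_s(37/36)^{b(s)}\le2\tau$. The lemma follows, since
  $\log(37/36)\ge1/37$.
\end{proof}

\end{document}
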